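# A Logarithmic Error Floor for Internal State Natural Policy Gradient with Many Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Doan showed that internal state natural policy gradient approaches a Nash equilibrium of a partially observable Markov potential game up to an error floor of order $\sqrt{Mnd_b/a}$. Here $n$ is the number of agents, $d_b$ is the belief error, and $a$ is the least probability given to the greedy actions. The coefficient $M$ is at least the number of internal states, so adding memory to reduce $d_b$ need not improve the bound. We determine what can be guaranteed without $M$. Fix the discount factor $\beta$, take two actions per agent and $a\ge1/3$, and let $n$ lie between a fixed power of $\log(1/d_b)$ and $d_b^{-1/2}$. For their update and step size, the worst floor over identical-reward games and initial policies is
$$\Theta\Big(\big(\log n/\log(1/d_b)\big)^{\log_2(1/\beta)}\Big).$$
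The upper bound allows private information and needs no exploration assumption. The lower bound holds at every iteration, from a specially chosen softmax policy. In particular, no $M$-free floor of the form $\mathrm{poly}(n)\,d_b^{\,v}$ is valid for any $v>0$.

## I. Introduction

Finite-state controllers make learning under partial observability tractable by replacing histories with a finite summary. One expects a more accurate summary to give a better learned policy. For one agent this expectation has firm support: in the analysis of Cayci, He and Srikant [3], the belief error enters linearly and is not multiplied by a visitation coefficient. For games, Sang and Maheshwari [7] show under forgetting conditions that equilibria of a truncated game are approximate equilibria of the original one.

Guarantees for learning in games are weaker. Yang and Doan [1] combine internal states with the common information approach [2] and analyze natural policy gradient (NPG) in partially observable Markov potential games (POMPGs). Like the fully observed bounds [4], [5], theirs contains an inverse visitation probability $M$, which now multiplies the belief error. The finite-window method of Jordan and Kamgarpour [6] also requires a coverage condition. The exponential lower bounds of [8] for fully observed potential games concern the time needed to reach an equilibrium. None of these results tells us whether a large memory can amplify a small belief error permanently.

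**Main Contributions.** We show that it can, and we find the extent of the amplification. Let $\kappa=\log_2(1/\beta)$.

- We bound the average Nash gap independently of $M$ and of the size of the internal state (Theorem 1). The bound assumes that the agents' advantages are those of the potential and that $d_b$ bounds the belief error under all policies.
- For $d_b=n^{-p}$, with $n$ large and $p$ between $2$ and a small power of $n$, we construct an identical-reward game and an initial policy whose gap is $\Omega(p^{-\kappa})$ forever (Theorem 2). Greedy actions always have probability at least $1/3$, so the failure is not caused by a small $a$. This matches Theorem 1.
- Without private information, we improve the product $Md_b$ in [1] to $Md_b^2$. The same example shows that this trade-off is optimal up to powers of $n$.

Both theorems rest on one mechanism. A policy moving at speed $v$ can direct a deviating agent to successive states whose policies move at speed about $\sqrt v$. Each square root costs the deviator only one discount factor.

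The construction uses several known ideas. Policy gradient updates computed under a mismatched state distribution need not be gradients [10]. Oscillators with doubling frequencies appear in a regret lower bound for Optimistic Hedge [9]. Our rewards are built by Taylor bias correction with sample splitting [11], [12].

## II. Problem Formulation

### A. POMPGs with information sharing

We use the model of [1]. There are $n$ agents, each with at most $m$ actions, where $m\ge2$. The stage potential $\phi(x,u)$ takes values in $[0,1]$, and
$$\Phi(\pi)=\mathbb E^\pi\sum_{k\ge0}\beta^k\phi(x^k,u^k).$$
A unilateral deviation changes the deviator's return and $\Phi$ by the same amount. Throughout, $C$ and the constants in $O,\Omega,\Theta$ depend only on $\beta\in(0,1)$.

### B. Finite internal state-based policies

The common information $c^k$ is compressed into a shared internal state $w^k\in\mathcal W$. Agent $i$ acts on $\hat h_i=(w,l_i,y_i)$, where $l_i$ is its compressed local memory and $y_i$ its observation. With $\Pi_i$ the set of these finite-state controllers,
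$$\text{NE-gap}(\pi)=\max_i\sup_{\pi_i'\in\Pi_i}\big[\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\big].$$

Let $s$ collect the hidden state, the observations, and the local memories with their compressions. Then $z=(w,s)$ is a controlled Markov chain and determines every $\hat h_i$.

Each $w$ carries a fixed belief $b(\cdot|w)$ about $s$. The belief error $d_b$ is the supremum of $\|b(\cdot|c^k)-b(\cdot|w^k)\|_{\rm TV}$ over common histories and the policies that generate them. Averaging over $c^k$ shows that, under any time-varying sequence of controllers,
$$\|\mathrm{Law}(s^k\mid w^k=w)-b(\cdot|w)\|_{\rm TV}\le d_b.\tag{1}$$

Finally, $M$ is the supremum, over $\pi$, $i$ and $\hat h_i$, of the inverse discounted visitation probability of $\hat h_i$. Thus $M\ge|\mathcal W|$.

## III. Internal State Natural Policy Gradient

Let $v^\pi(z)$ and $q^\pi(z,u)$ be the value and action-value functions of $\phi$, multiplied by $1-\beta$ so that they lie in $[0,1]$. Define
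$$q_i^\pi(\hat h_i,u_i)=\mathbb E\big[q^\pi(z,u_i,u_{-i})\mid\hat h_i\big],\qquad s\sim b(\cdot|w),\quad u_{-i}\sim\pi_{-i}(\cdot|z).$$
On null events its value in $[0,1]$ is arbitrary. As in the proof of [1, Lemma 3], we take each agent's advantage to be that of $\phi$. This is automatic for identical rewards.

With the step size $\eta=(1-\beta)^2/(2n)$ of [1, Theorem 1], Algorithm 1 of [1] is
$$\pi_i^{t+1}(u_i|\hat h_i)\propto\pi_i^t(u_i|\hat h_i)\exp\big(\alpha\,q_i^{\pi^t}(\hat h_i,u_i)\big),\qquad\alpha=\frac1{2n}.\tag{2}$$
All our results concern (2). When $d_b>0$, it can differ from the exact natural gradient of $\Phi$.

We abbreviate $q^{\pi^t}$ to $q^t$, and similarly for $v^t$ and $q_i^t$. Let $a$ be the infimum, over $t$, $i$ and $\hat h_i$, of the probability that $\pi_i^t(\cdot|\hat h_i)$ gives to the maximizers of $q_i^t(\hat h_i,\cdot)$. The *floor* of a trajectory is $\limsup_{T\to\infty}T^{-1}\sum_{t<T}\text{NE-gap}(\pi^t)$.

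## IV. Main Results

**Theorem 1.** In the setting above, suppose that $a>0$ and $n(d_b+1/T)\le\varepsilon\le e^{-3}$. Put $L=\log(1/\varepsilon)$. Then
$$\frac1T\sum_{t=0}^{T-1}\text{NE-gap}(\pi^t)\le C\left(\frac{\log(n/a)+\log m\,\log L}{L}\right)^{\kappa}.$$

**Theorem 2.** For every $\beta\in(0,1)$ there are $c_1\in(0,1)$ and $n_0$ with the following property. For all $n\ge n_0$ and $2\le p\le n^{c_1}$, there is a finite identical-reward POMPG with $n$ agents, two actions per agent, $\hat h_i=w$ for all $i$, and
$$d_b=n^{-p},\qquad M\le n^3d_b^{-2}.$$
It has a softmax initial policy from which (2) satisfies $a\ge1/3$ and
$$\text{NE-gap}(\pi^t)\ge c_1p^{-\kappa}\qquad\text{for every }t\ge0.$$

For $m=2$, $a\ge1/3$ and $d_b\le n^{-p}$, Theorem 1 with $\varepsilon=2n^{1-p}$ bounds the floor by $O(p^{-\kappa})$ in this range of $p$. The worst floor is therefore $\Theta(p^{-\kappa})$.

**Proposition 1.** If $\hat h_i=w$ for all $i$, then
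$$\frac1T\sum_{t=0}^{T-1}\text{NE-gap}(\pi^t)\le C\sqrt{\frac Ma\Big(d_b^2+\frac nT\Big)}.$$

*Remark 1.* Suppose the reachable beliefs of a game are dense in a segment of total variation length $\ell_0>0$. Covering them requires $2d_b|\mathcal W|\ge\ell_0$, so the floor bound of [1] stays away from zero for every choice of internal state. In a fixed game, the floor bound of Theorem 1 tends to zero with $d_b$ whenever $\log(1/a)=o(\log(1/d_b))$.

*Remark 2.* A floor bound $\mathrm{poly}(n)M^ud_b^{\,v}$ with $u\ge0$, valid for $a\ge1/3$, must have $u\ge v/2$. Otherwise, fixing a large $p$ and letting $n\to\infty$ contradicts Theorem 2. Proposition 1 attains $u=v/2$. Without control of $M$, guaranteeing a small floor $\epsilon$ for large $n$ requires $d_b\le n^{-\Omega(\epsilon^{-1/\kappa})}$. For $\beta=0.99$, the exponent $1/\kappa$ is about $69$.

*Remark 3.* We do not claim tightness for a fixed number of agents, for uniform initialization, or in the dependence on $T$.

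### A. Proof of Theorem 1

The proofs of all lemmas and of Proposition 1 are in the Appendix. Let $\mathcal D_i^t(\hat h_i)$ be the sum of the two KL divergences between $\pi_i^{t+1}(\cdot|\hat h_i)$ and $\pi_i^t(\cdot|\hat h_i)$. Define
$$\mathcal E^t(z)=\alpha^{-2}\sum_i\mathcal D_i^t(\hat h_i),\qquad g_i^t=\max_{u_i}q_i^t-\langle\pi_i^t,q_i^t\rangle,$$
where inner products are over actions. The first lemma is a version of the one-step estimates in [4] and [1].

**Lemma 1.** For all $t$, $z$, $w$ and $i$:

1. $\|\pi^{t+1}(\cdot|z)-\pi^t(\cdot|z)\|_1\le\alpha\sqrt{\mathcal E^t(z)}$.
2. $\mathbb E_{s\sim b(\cdot|w)}\langle\pi^{t+1}-\pi^t,q^t\rangle(w,s)\ge\frac\alpha2\,\mathbb E_{s\sim b(\cdot|w)}\mathcal E^t(w,s)$.
3. $g_i^t(\hat h_i)^2\le2\mathcal E^t(z)/a$.

Let $\mu_{i,k}^t$ be the law of $z^k$ when agent $i$ plays uniformly and the others use $\pi_{-i}^t$. Let $\hat\mu_{i,k}^t$ have the same $w$-marginal, with $s\sim b(\cdot|w)$. These measures change with $t$, and the next lemma accounts for that change.

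**Lemma 2.** For all $i$ and $k\ge0$,
$$E_{i,k}:=\frac1T\sum_{t<T}\mathbb E_{\hat\mu_{i,k}^t}\mathcal E^t\le C(k+1)^2\varepsilon^{2^{-k}}.$$

**Proof of Theorem 1.** The performance difference identity [13] for the chain $z$ reads
$$v^{\pi'}(z)-v^\pi(z)=\sum_{k\ge0}\beta^k\,\mathbb E^{\pi'}\big[\langle\pi'-\pi,q^\pi\rangle(z^k)\mid z^0=z\big].\tag{3}$$
Take $\pi=\pi^t$ and $\pi'=(\pi_i',\pi_{-i}^t)$. The integrand lies in $[-1,1]$, so (1) gives
$$(1-\beta)\big(\Phi(\pi')-\Phi(\pi^t)\big)\le\sum_{k\ge0}\beta^k\Big(2d_b+\mathbb E^{\pi'}\mathbb E_{s\sim b(\cdot|w^k)}\,g_i^t\Big).\tag{4}$$

The law of $w^k$ under $\pi'$ is at most $m^k$ times its law under $\mu_{i,k}^t$. By Cauchy–Schwarz and Lemma 1, the expectation in (4) is at most
$$\min\Big\{1,\Big(\frac{2m^k}a\sum_{j=1}^n\mathbb E_{\hat\mu_{j,k}^t}\mathcal E^t\Big)^{1/2}\Big\}.$$
This expression does not depend on $i$ or $\pi_i'$. By Jensen's inequality and Lemma 2, the average gap is at most
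$$Cd_b+C\sum_{k\ge0}\beta^k\min\Big\{1,(k+1)\big(nm^ke^{-L/2^k}/a\big)^{1/2}\Big\}.\tag{5}$$

Put $Z=\log(n/a)+\log m\log L>1/2$. Let $k_*$ be the largest integer with $2^{k_*}\le L/((6+4\kappa)Z)$. If $k_*<0$, the theorem follows from $\text{NE-gap}\le1/(1-\beta)$.

Otherwise $k_*\le\log_2L$. For $k\le k_*$ we then have $nm^k/a\le e^{2Z}$ and $k+1\le L\le e^{2Z}$. The minimum in (5) is therefore at most
$$e^{3Z-(3+2\kappa)Z}\le L^{-\kappa}.$$
The terms with $k>k_*$ sum to $O(\beta^{k_*+1})=O((Z/L)^\kappa)$. Since $d_b\le e^{-L}=O(L^{-\kappa})$, the theorem follows. ∎

### B. Proof of Theorem 2

In the construction, the belief error keeps the policy at every internal state on a periodic orbit. At each iteration, some state that is almost never visited offers a constant gain. A deviator finds it by reading the iteration count from the other agents' actions, with each step roughly taking the square root of the remaining uncertainty.

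All actions are $\pm1$. Take $c_1\le\min\{1/300,1/(20\kappa)\}$ and $n$ large, and set
$$d=n^{-p},\quad R=\lfloor n/2\rfloor,\quad\Lambda=n^{5/4},\quad\epsilon_0=n^{-1/8},\quad\epsilon_1=n^{-1/10}.$$
We specify *raw* rewards bounded by an absolute constant $C_0$. The common reward is $\phi=(\text{raw}+C_0)/(2C_0)$.

A *cell* is a game with one internal state $w$, no observations, and a hidden register. After each step the register stores the joint action just played with probability $d$, and is otherwise empty. The raw reward is $F(u)$, plus $G(u^-,u)$ if the register holds $u^-$. The register starts empty, and $b(\cdot|w)$ is the point mass at "empty". The raw action value is thus
$$Q(w,u)=F(u)+\beta d\,\mathbb E_{u'\sim\pi}G(u,u')+\beta V(w).\tag{6}$$

**Lemma 3.** There are at most $n^{1/20}$ *clock agents*, divided into groups, a number $\tau_1\in[n^2,d^{-2}]$, and integers $B=\Theta(n)$ and $P=O(n^{21/20}d^{-2})$ with $RB\mid P$, for which the following cells exist. Each has a $P$-periodic orbit of (2), indexed by a phase $t\in\mathbb Z_P$. Distances between phases are cyclic.

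1. A *root cell* involves only the clock agents and has raw value $O(\epsilon_0)$ at all phases. It has a decoder $\hat t(u)$ such that, at every phase $t$, $|\hat t(u)-t|\le\tau_1$ with probability at least $1-d$.
2. For each $\tau\in[\Lambda,\tau_1]$, a *$\tau$-cell* involves only the clock agents and has raw value $O(\epsilon_0)$ at all phases. At phases $|t|\le\tau$, its decoder satisfies $|\hat t(u)-t|\le\sqrt{\Lambda\tau}$ with probability at least $1-d$.
3. An *alarm cell* involves the clock agents and one more group of four agents. Its raw value is negative at all phases. During $B$ consecutive phases it *rings*: any of the four can obtain raw value at least $1/20$ by always playing $+1$.

The cells, orbits and decoders are invariant under permutations within groups. Along each orbit, all action probabilities exceed $0.36$, and the update on group-symmetric policies has an invertible Jacobian.

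**Proof of Theorem 2.** Put $\tau_{k+1}=\sqrt{\Lambda\tau_k}$ and $H=\lceil\log_2(16p)\rceil$. Then
$$\tau_H\le\Lambda\,n^{p2^{2-H}}\le n^{3/2},\qquad\beta^H=\Omega(p^{-\kappa}).\tag{7}$$

*The game.* The agents are the clock agents, three helpers, $R$ *scouts* indexed by $0\le j<R$, and dummies. The internal states are a root and all triples $(j,k,o)$ with $1\le k\le H$ and $o\in\mathbb Z_P$.

- The root is a root cell, unless some scout plays $-1$. In that case play *exits* to $(j,1,\hat t(u))$, where $j$ is the first such scout.
- For $k<H$, the state $(j,k,o)$ is a $\tau_k$-cell, unless scout $j$ plays $-1$. In that case play exits to $(j,k+1,o+\hat t(u))$, using this cell's decoder.
- The state $(j,H,o)$ is an alarm cell whose group of four consists of scout $j$ and the helpers.

An exit has raw reward $-\epsilon_1$ and empties the register. The initial state is the root with probability $1-\epsilon_1$, and is otherwise uniform on $\mathcal W$.

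The hidden state consists of $w$ and the register. The common information consists of $w^0$ and all past actions, and it determines $w$. Given this information, the register is nonempty with probability $0$ or $d$. Hence $d_b=d$. Moreover,
$$M\le\frac{1+RHP}{(1-\beta)\epsilon_1}\le n^3d^{-2}.$$

*A periodic trajectory.* For now, give all exit actions probability zero. Agents whose actions are irrelevant at a state play uniformly there, and (2) does not move them. The cells then evolve independently, so we may choose their phases freely.

At iteration $t$, put the root at phase $t$, and put $(j,k,o)$ at phase $t-o$ for $k<H$. Divide $\mathbb Z_P$ into slots $[sB,(s+1)B)$. Assign to $(j,H,o)$ a slot with $s\equiv j\pmod R$ whose start is nearest to $o$, and choose its phase so that it rings throughout that slot. This gives a $P$-periodic trajectory of (2).

For a scout who can exit, staying has raw action value $O(\epsilon_0)$, while exiting has at most $-\epsilon_1+O(\epsilon_0)$. Staying is therefore strictly greedy. All probabilities other than those of exits exceed $0.36$.

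*A profitable deviation.* Let iteration $t$ lie in slot $s$, and let $j=s\bmod R$. Scout $j$ deviates by exiting wherever it can and playing $+1$ in alarm cells.

Starting from the root, play visits $(j,1,o_1),\dots,(j,H,o_H)$. By Lemma 3 and induction, with probability at least $1-Hd$ we have $|o_k-t|\le\tau_k$ for all $k$. In that event, (7) gives
$$|o_H-sB|\le n^{3/2}+B<RB/2.$$
The alarm reached was therefore assigned slot $s$, and it is ringing.

The exit costs, the original value, the failure event and the other initial states together contribute $O(\epsilon_1)$. The raw gain is thus at least $\beta^H/20-O(\epsilon_1)$. This is $\Omega(p^{-\kappa})$, because $p^\kappa\le n^{1/20}$.

*Full support.* We use the stable manifold theorem in the following form [14, Theorem III.7]. At a fixed point of a $C^1$ local diffeomorphism, let $E^s$ be the generalized eigenspace for the eigenvalues of modulus below one. There is a local forward-invariant $C^1$ manifold, tangent to $E^s$, on which the map contracts in a suitable norm.

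Apply this to the $P$-th iterate of (2) on group-symmetric policies, keeping irrelevant actions uniform. As coordinates take the group logits and the exit probabilities. The map extends smoothly to small negative exit probabilities.

At our periodic point the Jacobian is block triangular. Its cell blocks are invertible by Lemma 3. Its exit block is diagonal with entries in $(0,1)$, since exits are strictly worse than staying. Hence $E^s$ projects onto the space of exit coordinates. The stable manifold therefore contains points, arbitrarily close to the periodic point, at which every exit probability is positive.

These points are softmax policies, and their trajectories remain arbitrarily close to the periodic one for all $t$. By continuity at the $P$ phases, a sufficiently close one has $a\ge1/3$ and retains half of each gain found above. Decreasing $c_1$ if necessary completes the proof. ∎

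## V. Appendix

### A. Proof of Lemma 1

Write $\Delta_i=\pi_i^{t+1}-\pi_i^t$. Pinsker's inequality gives $\|\Delta_i\|_1^2\le\mathcal D_i^t$. Applied to the product measures, it gives part 1. By (2), we also have $\mathcal D_i^t=\alpha\langle\Delta_i,q_i^t\rangle$.

For part 2, consider $\lambda\mapsto\langle\bigotimes_i(\pi_i^t+\lambda\Delta_i),q^t(z,\cdot)\rangle$ on $[0,1]$. Its derivative at zero, averaged over $s\sim b(\cdot|w)$, equals $\alpha\,\mathbb E\mathcal E^t$. Its second derivative is bounded in absolute value by
$$\Big(\sum_i\|\Delta_i\|_1\Big)^2\le n\alpha^2\mathcal E^t=\frac\alpha2\mathcal E^t.$$
Taylor's formula proves part 2.

For part 3, let $\pi_\lambda\propto\pi_i^te^{\lambda q_i^t}$. For $0\le\lambda\le\alpha$ we have $\pi_\lambda\ge\pi_i^t/2$. Consequently,
$$\mathcal D_i^t=\alpha\int_0^\alpha\mathrm{Var}_{\pi_\lambda}(q_i^t)\,d\lambda\ge\frac{\alpha^2}2\mathrm{Var}_{\pi_i^t}(q_i^t)\ge\frac{\alpha^2a}2(g_i^t)^2.\qquad∎$$

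### B. Proof of Lemma 2

We drop the index $i$. Integrate (3), with $\pi'=\pi^{t+1}$ and $\pi=\pi^t$, against $\mu_k^t$. Every law that appears is generated by a time-varying controller, so (1) applies. Once $s$ is redrawn from $b(\cdot|w)$, every term is nonnegative by Lemma 1. Keeping the first gives
$$\mathbb E_{\mu_k^t}[v^{t+1}-v^t]\ge\frac\alpha2\mathbb E_{\hat\mu_k^t}\mathcal E^t-\frac{2d_b}{1-\beta}.$$

Couple the processes defining $\mu_k^t$ and $\mu_k^{t+1}$ until their actions first differ. By (1) and part 1 of Lemma 1,
$$\|\mu_k^{t+1}-\mu_k^t\|_{\rm TV}\le\sum_{j<k}\Big(d_b+\frac\alpha2\mathbb E_{\hat\mu_j^t}\sqrt{\mathcal E^t}\Big).$$

The sequence $\mathbb E_{\mu_k^t}v^t$ lies in $[0,1]$. Summing its increments and using both displays, we obtain
$$E_k\le C_1(k+1)\varepsilon+\sum_{j<k}\sqrt{E_j},\qquad C_1=\frac8{1-\beta}.$$
The claim follows by induction with $C=2C_1$, because
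$$\sum_{j<k}(j+1)\,\varepsilon^{2^{-j-1}}\le\tfrac12(k+1)^2\varepsilon^{2^{-k}}.\qquad∎$$

### C. Proof of Proposition 1

Here $\pi^t$ and $\mathcal E^t$ depend only on $w$. As $s$ varies, $\langle\pi^{t+1}-\pi^t,q^t\rangle$ ranges over an interval of length at most $\alpha\sqrt{\mathcal E^t(w)}$. By (1) and Lemma 1, its conditional expectation given $w$ is at least
$$\frac\alpha2\mathcal E^t(w)-\alpha d_b\sqrt{\mathcal E^t(w)}\ge\frac\alpha4\mathcal E^t(w)-\alpha d_b^2.$$
Hence (3) gives
$$(1-\beta)^2\big(\Phi(\pi^{t+1})-\Phi(\pi^t)\big)\ge\frac\alpha{4M}\max_w\mathcal E^t(w)-\alpha d_b^2.$$
The time average of $\max_w\mathcal E^t(w)$ is therefore at most $4M(d_b^2+2n/T)$. Now apply (4), part 3 of Lemma 1, and Jensen's inequality. ∎

### D. Realizing analytic functions as expected rewards

Consider $D$ groups of $N$ independent $\pm1$ actions, with mean $\mathbf x_j$ in group $j$. Write $\bar F(\mathbf x)$ for the expectation of a reward $F$. All vector norms below are Euclidean.

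**Lemma 4.** Fix $r\in(0,1/4]$. Let $f$ be holomorphic and bounded by $2$ on the complex $r$-neighborhood of a set $\Gamma\subset[-\frac12,\frac12]^D$, and real at real points. Let $J\ge1$ and $N=(J+1)N_0$, where $N_0\ge C_rD^2J$. There is a reward $F$ with $|F|\le4$, symmetric within groups, such that
$$|\bar F-f|+|\nabla\bar F-\nabla f|\le C_rDN^22^{-J/2}$$
at real points within $r/8$ of $\Gamma$. The constant $C_r$ depends only on $r$.

*Proof.* Split each group into $J+1$ batches of size $N_0$. Let $X_0,\dots,X_J\in\mathbb R^D$ be the batch means. If $X_0$ is within $r/2$ of $\Gamma$, set
$$\hat f=\sum_{k=0}^J\frac1{k!}f^{(k)}(X_0)[X_1-X_0,\dots,X_k-X_0].$$
Otherwise set $\hat f=0$. Let $F$ be $\hat f$ clipped to $[-4,4]$ and then averaged over permutations within groups. The averaging does not change $\bar F$.

Cauchy's estimate and polarization give $\|f^{(k)}(X_0)\|/k!\le2(2e/r)^k$. Thus $|\hat f|\le2(J+1)(4e\sqrt D/r)^J$ always.

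Let $\mathbf x$ be within $r/4$ of $\Gamma$. If $|X_0-\mathbf x|\le r/50$, then $\mathbb E[\hat f\mid X_0]$ is the degree-$J$ Taylor polynomial about $X_0$, evaluated at $\mathbf x$. It is within $2^{-J}$ of $f(\mathbf x)$. If all $|X_k-\mathbf x|\le r/50$, no clipping occurs. By Hoeffding's inequality, this last event fails with probability at most
$$2D(J+1)\exp\big(-N_0r^2/(5000D)\big).$$
For large $C_r$, these estimates give $|\bar F(\mathbf x)-f(\mathbf x)|\le2^{1-J}$.

The second partial derivatives of $\bar F$ are bounded by $4N^2$, and those of $f$ by a constant depending on $r$. Difference quotients with increment $2^{-J/2}r/8$ give the gradient bound. ∎

### E. Proof of Lemma 3

Put $\delta=\beta d$. Every $o(1)$ is uniform in $p$ and $\tau$ as $n\to\infty$.

**Step 1: a long curve.** Define a curve in $\mathbb R^D$, with $D=2K$, by
$$\gamma(S)=\tfrac14(\cos\omega_kS,\ \sin\omega_kS)_{k=1}^K,\qquad\omega_k=2^{-k}\omega.$$
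Choose $\omega\in[6,8]$ so that $|\gamma'|=1$. The period is $\ell=2\pi/\omega_K$. Take the least $K$ with $\ell\ge100/\delta$. Then $\ell=\Theta(1/d)$ and $D=O(\log(1/d))$.

The first three derivatives of $\gamma$ are bounded by an absolute constant on $|\mathrm{Im}\,S|\le1$. If real $S,S'$ have cyclic distance $\Delta$, then
$$|\gamma(S)-\gamma(S')|\ge\tfrac13\min\{1,\Delta\}.\tag{8}$$
To see this, consider the circle with the least $k$ such that $\omega_k\Delta\le\pi$. Either $k=1$ or $\omega_k\Delta>\pi/2$, and the chord on this circle gives (8).

For complex $\mathbf y$ near $\gamma(S_0)$, consider the map
$$S\mapsto S+\langle\mathbf y-\gamma(S),\gamma'(S)\rangle,$$
where the pairing is bilinear. Its derivative is $\langle\mathbf y-\gamma(S),\gamma''(S)\rangle$, so it contracts a small disc about $S_0$. Its fixed point $S(\mathbf y)$ is holomorphic on a ball about $\gamma(S_0)$ whose radius is an absolute constant.

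By (8) and uniqueness, after shrinking this radius the local functions agree modulo $\ell$. For real $\mathbf y$, the point $\gamma(S(\mathbf y))$ is the nearest point of the curve. Set $\zeta=\mathbf y-\gamma(S(\mathbf y))$. Near the curve,
$$\zeta\perp\gamma'(S),\qquad\nabla\tfrac12\langle\zeta,\zeta\rangle=\zeta,\qquad\nabla S=\gamma'(S)+O(|\zeta|),\qquad\nabla^2S=O(1).$$

We write the vector of group means as $\mathbf x=\sin\mathbf y$, coordinatewise. This is the classical change of variables that flattens the Fisher metric.

**Step 2: the rewards.** Apply Lemma 4 near $\Gamma=\sin\gamma(\mathbb R)$, and in dimension $2D$ near $\{(\mathbf x,\mathbf x):\mathbf x\in\Gamma\}$. Use a small absolute $r$, $J=\lceil20\log(1/d)\rceil$, and a common group size $N=\Theta(\log^4(1/d))$. Then $DN\le n^{1/20}$, and the errors are at most $d^5$. We say that the resulting reward *realizes* the function.

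In every cell let $G=\lambda G_0$, where $G_0$ realizes the branch of $S(\mathbf y)-S(\mathbf y')$ near zero. The parameter $\lambda\in[1/10,1]$ will be chosen separately for each cell.

In the root cell, $F=F_0$ realizes $-\frac12\langle\zeta,\zeta\rangle$.

Define
$$h_0=\frac{1-\beta}{4C_0n},\qquad h=\frac{h_0}N,\qquad\tau_1=\frac{25}{h\delta}.$$
Then $n^2\le\tau_1\le d^{-2}$ and $1/(h\epsilon_0)=o(\Lambda)$. For the $\tau$-cell put $\sigma=\sqrt{\epsilon_0h\tau}$, so that $2\le\sigma\le d^{-1/2}$. Let
$$\psi(S)=\sum_{j\in\mathbb Z}\frac{\sigma}{\sigma^2+(S-j\ell)^2},\qquad U(S)=\epsilon_0\int_0^S\Big(\psi-\frac\pi\ell\Big).$$
The function $U$ is $\ell$-periodic, holomorphic and $O(\epsilon_0)$ on $|\mathrm{Im}\,S|\le1$. On the real line, $|\psi'|\le\psi=O(1/\sigma)$. The reward $F$ realizes $-\frac12\langle\zeta,\zeta\rangle+U(S)$. For the other two kinds of cell, put $\psi=0$.

For the alarm cell, let $F_1$ realize $\chi=\cos(2\pi S/\ell)$. Let $\Sigma_k$ be the average of the products of $k$ distinct actions from the group of four. With $\rho=1/200$, take
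$$F=F_0+\Sigma_1F_1+\frac{\Sigma_2}{2\rho}-\frac{\Sigma_4}{4\rho^3}-0.02.$$
If the four agents have common mean $\rho\xi$, then
$$\bar F=\bar F_0+\rho\big(\xi\bar F_1+\xi^2/2-\xi^4/4\big)-0.02.\tag{9}$$
The derivative with respect to the mean of one of these agents is $Y/4$, where
$$Y=\bar F_1+\xi-\xi^3=\chi+\xi-\xi^3+o(1).$$
All raw rewards are bounded by an absolute constant, which fixes $C_0$.

**Step 3: one iteration.** Write an agent's mean as $\tanh\theta$. Update (2) adds $h_0(Q_+-Q_-)/2$ to $\theta$, where $Q_\pm$ are its two raw action values. Symmetry within groups is preserved. By (6), clock group $j$ follows
$$\theta_j^+=\theta_j+h\,\partial_{\mathbf x_j}\big[\bar F(\mathbf x)+\lambda\delta\,\bar G_0(\mathbf x,\mathbf x')\big]_{\mathbf x'=\mathbf x}.$$
In the alarm cell, $\xi^+-\xi$ has the sign of $Y$ and magnitude $\Theta(|Y|/n)$ for $|\xi|\le3/2$. In logit coordinates the Jacobian of every cell is $I+O(h_0DN^2)=I+o(1)$, so it is invertible.

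Let $\nu_*(S)=\delta+\epsilon_0\psi(S)=o(1)$, and consider the region
$$|\zeta|\le\nu_*(S),\qquad|\xi|\le3/2.\tag{10}$$
The second condition applies only to the alarm cell. Since $d\mathbf y_j/d\theta_j=\cos\mathbf y_j$, in this region
$$\mathbf y^+=\mathbf y+h\big(-\zeta+\nu\gamma'(S)\big)+O(h\nu_*^2),$$
where the scalar $\nu$ satisfies
$$|\nu-\lambda\delta-\epsilon_0\psi(S)|\le\delta/100.$$
The last error covers the term $\epsilon_0\pi/\ell$ of a $\tau$-cell and the derivative of $\rho\xi\chi$ in an alarm cell. Thus $0.09\nu_*\le\nu\le1.01\nu_*$. Step 1 now gives
$$S^+-S=h\nu(1+o(1)),\qquad\mathbf y^+=\gamma(S+h\nu)+(1-h)\zeta+O(h\nu_*^2).\tag{11}$$

It follows that $|\zeta^+|\le(1-h)\nu_*+O(h\nu_*^2)$. Since $|\psi'|\le\psi$, we also have $\nu_*(S^+)\ge\nu_*-O(h\nu_*^2)$. The first condition in (10) is therefore preserved. So is the second, because $Y$ points inward for $1.4\le|\xi|\le1.5$ and the steps are $o(1)$.

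In the region (10), every action probability exceeds $0.36$. The raw value is $(\bar F+O(d))/(1-\beta)$. It is $O(\epsilon_0)$ in root cells and $\tau$-cells. It is negative in the alarm cell, since the middle term of (9) has magnitude at most $0.009$.

**Step 4: closing the orbit.** Choose $B=\Theta(n)$, with $B\le n$, so that $B+1$ steps move $\xi$ by at most $1/2$. Choose a multiple $P$ of $RB$ in $[2\ell/(h\delta),3\ell/(h\delta)]$.

Start in (10) at $S^0=0$, and lift $S^t$ to the real line. If $\lambda=1$, each step is at least $0.98h\delta$, so $S^P>\ell$. If $\lambda=1/10$, each step from $[\ell/4,3\ell/4]$ is at most $0.12h\delta$, because $\psi=O(\sigma/\ell^2)=o(\delta)$ there. This interval cannot be crossed in $P$ steps, so $S^P<\ell$.

Let $\mathcal B=\{\zeta\perp\gamma'(0):|\zeta|\le\nu_*(0)\}$. On $\mathcal B\times[-\frac32,\frac32]\times[\frac1{10},1]$, omitting $\xi$ when it is absent, consider the continuous map
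$$(\zeta^0,\xi^0,\lambda)\mapsto\Big(\mathrm{Proj}_{\mathcal B}\,\zeta^P,\ \xi^P,\ \mathrm{Proj}_{[1/10,1]}(\lambda+\ell-S^P)\Big).$$
Brouwer's theorem gives a fixed point. The preceding estimates exclude both endpoint values of $\lambda$, so $S^P=\ell$. Then $\zeta^P\in\mathcal B$ by (10), and the orbit is $P$-periodic. Extend it to all $t\in\mathbb Z$, with $S^{t+P}=S^t+\ell$.

**Step 5: the decoders.** Let $\hat{\mathbf x}$ be the vector of empirical group means. Put $\hat S=S(\arcsin\hat{\mathbf x})$, or $\hat S=0$ where this is undefined. By Hoeffding's inequality, $\hat S$ is within cyclic distance $1$ of $S^t$ except with probability $2De^{-\Omega(N/D)}\le d$.

In the root cell, let $\hat t$ minimize the cyclic distance between $S^{\hat t}$ and $\hat S$. On the good event, $S^{\hat t}$ is within $2$ of $S^t$. Every step is at least $0.08h\delta$, so $|\hat t-t|\le\tau_1$.

In a $\tau$-cell, minimize only over $|\hat t|\le\tau$. Since $\delta\le\epsilon_0/\sigma$, every step is $O(h\epsilon_0/\sigma)$. For $|t|\le\tau$ we therefore have
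$$|S^t|=O(h\epsilon_0\tau/\sigma)=O(\sigma)=o(\ell).$$
On this range $\psi=\Omega(1/\sigma)$, so (11) shows that the steps are also $\Omega(h\epsilon_0/\sigma)$. On the good event,
$$|\hat t-t|=O\Big(\frac\sigma{h\epsilon_0}\Big)=O\Big(\sqrt{\frac\tau{h\epsilon_0}}\Big)\le\sqrt{\Lambda\tau}.$$

**Step 6: the alarm rings.** As $S$ passes from $\ell/2$ to $\ell$, $\chi$ increases from $-1$ to $1$. The portions with $\chi\le-1/2$ and with $\chi\ge1/2$ each last $\Omega(P)$ iterations, and $n=o(P)$.

On the first portion, $Y\le-0.1$ whenever $\xi\ge-1$. Hence $\xi$ falls below $-1$ within $O(n)$ steps. Symmetrically, $\xi$ rises above $1$ during the last portion.

Between these two events, $\xi$ crosses $-1/2$ upward. At that step $Y>0$ and $\xi-\xi^3=-3/8+o(1)$. Thus $\chi\ge3/8-o(1)$ from then until $S$ reaches $\ell$.

Consider the first later iteration with $\xi\ge0$. While $0\le\xi\le1$, we have $Y\ge1/3$ and $\xi$ increases. By the choice of $B$, the inequalities $0\le\xi\le1/2$ and $Y\ge1/3$ hold for $B$ consecutive iterations.

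At any of these iterations, one of the four agents can increase $\bar F$ by $(1-\rho\xi)Y/4\ge0.083$ by switching to $+1$. By (9), its raw value is then at least
$$\frac{0.083-0.009-0.02-o(1)}{1-\beta}\ge\frac1{20}.\qquad∎$$
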